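\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{enumerate}

\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{defi}[teo]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\hr}{h_{\mathrm{RWA}}}
\newcommand{\Di}{D_{\mathrm{ion}}}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Err}{Err}
\renewcommand{\Re}{\operatorname{Re}}
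\renewcommand{\Im}{\operatorname{Im}}

\title{\LARGE \bf On the adiabatic and rotating wave approximations for atoms and molecules in weak narrow-band pulses: the limit set by ionization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Coulomb Schr\"odinger equation of an atom or a molecule, with fixed nuclei and any number of electrons, driven by one real control through the dipole coupling. Assuming non-resonance with thresholds and embedded eigenvalues, we reduce it to a finite-dimensional equation. Its leading term is the \emph{rotating wave} Hamiltonian, and its leading loss of norm is the multiphoton ionization rate. The reduction holds for all pulses of small amplitude $\eta$ in a sufficiently narrow band, independent of $\eta$, for durations up to any fixed power of $1/\eta$.
For a two-level transition whose upper level needs $k$ photons to ionize, and does so at a nonzero rate, we deduce that the \emph{adiabatic} chirped pulses of Augier, Boscain and Sigalotti achieve the transfer if and only if their exponent $\alpha>0$ satisfies $\alpha>1/(2k-1)$. For the $1s$--$2p$ transition of hydrogen this is exactly $\alpha>1$.
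Within the same class of pulses, an ensemble with a small frequency dispersion $\beta$ can be inverted with arbitrary accuracy if $k\ge2$. If $k=1$, the optimal error in the weak-field limit lies between $c\beta$ and $C\beta\log(1/\beta)$.
\end{abstract}

\section{INTRODUCTION}

An atom or a molecule in a linearly polarized laser field obeys the single-input bilinear equation
\begin{equation}\label{single}
i\frac{d\psi}{dt}=\bigl(H+u(t)z\bigr)\psi,
\end{equation}
where $H$ is the Coulomb Hamiltonian, $z$ is the dipole operator and $u$ is a real control. Explicit robust controls for \eqref{single} are usually obtained in three steps. One keeps a few bound states, one discards the non-resonant part of the field (the rotating wave approximation, or RWA), and one applies the adiabatic theorem to what is left. The outcome is a chirped pulse of small amplitude $\eta$ and long duration $T$. Each step constrains $\eta$ and $T$, and the constraints may conflict.

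The last two steps have been studied for finitely many levels. Augier, Boscain and Sigalotti \cite{ABS} proved that they can be combined when $\eta=\epsilon^\alpha$ and $T=\epsilon^{-\alpha-1}$ with $\alpha>1$, a regime in which $\eta^{-1}\ll T\ll\eta^{-2}$ (see also \cite{ABS2,BFGY}). Robin, Augier, Boscain and Sigalotti \cite{RABS} then showed that a two-level system tolerates any polynomial duration, and used pulses with $T\gg\eta^{-2}$ to control ensembles with dispersed frequency, in the sense of \cite{LK}. They left open the case of more levels, possibly infinitely many \cite[Remark~6]{RABS}. Finitely many levels are treated in \cite{LBS}, and the RWA alone is justified in infinite dimension, for periodic controls, in \cite{Chambrion}.

The Hamiltonian of an atom has continuous spectrum, however, and a long pulse ionizes it. Physicists account for this with non-Hermitian effective Hamiltonians (see \cite{Faisal,BD}, and \cite{SGR} for ionization by chirped pulses). The closest rigorous work is that of Yajima \cite{Yajima}. For one particle in a periodic field of constant amplitude, he related the width of a resonance to the number of photons needed for ionization and obtained Rabi oscillations. Periodic many-body problems are studied in \cite{GGS,MS}. Other results concern spatially localized forcing and one-photon decay \cite{SW,KW}, or slowly varying resonances without a carrier wave \cite{AF}. To our knowledge, none of them covers modulated pulses in \eqref{single} on the time scale of ionization.

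The purpose of this article is to justify the three steps together, starting from \eqref{single} with fixed nuclei and any number of electrons, and to find where they stop being compatible. We assume that absorbing photons from the resonant levels never leads exactly to a threshold or an embedded eigenvalue. We fix $M$ and consider all weak pulses of duration at most $\eta^{-M}$ whose spectrum lies in a narrow band around the carrier frequency. The band depends on $M$ but not on $\eta$. Theorem~\ref{reduction} reduces \eqref{single} to an ordinary differential equation on the resonant levels and identifies its loss of norm. If the highest resonant level needs $k$ photons to ionize, the loss rate is of order $\eta^{2k}$, and the reduction remains valid beyond the time $\eta^{-2k}$.

We draw two consequences for a two-level transition with nonzero ionization rate. First, we compute the limiting fidelity of adiabatic chirped pulses (Theorem~\ref{chirpthm}). The pulses of \cite{ABS}, with $\alpha>0$, succeed exactly when $\alpha>1/(2k-1)$. Thus their sufficient condition $\alpha>1$ is also necessary for the $1s$--$2p$ transition of hydrogen. Second, $k$ decides whether a small dispersion of the frequency can be compensated (Theorem~\ref{ensemble}). For $k\ge2$ chirped pulses do so with arbitrary accuracy. For $k=1$ no pulse of the above class does, whatever its shape, and we determine the optimal error up to a logarithm. This lower bound says nothing about strong pulses, pulses with several distant carriers, or superpolynomial durations. We verify the spectral hypotheses for hydrogen only; for other systems they remain assumptions.

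The main difficulty is to prove that an emitted wave does not come back while the field keeps acting, both on it and on the remaining ion. We construct an observable whose expectation is exactly monotone along the driven many-electron dynamics. It combines time-dependent convex observables, in the spirit of Graf \cite{Graf}, with the favourable sign of the electronic repulsion, used by Lavine \cite{Lavine} and by Lenzmann and Lewin \cite{LL}. Exactly monotone functions of the dilation generator appear in Soffer \cite{Soffer}, under analyticity assumptions. Here they come from a choice of convex function for which the first commutator dominates all the higher ones. The rest of the reduction is a high-order averaging procedure, modelled on adiabatic perturbation theory \cite{Teufel}, whose remainder is allowed to be an outgoing wave.

\section{NOTATIONS}

We write $p=-i\nabla$ and $\langle x\rangle=(1+|x|^2)^{1/2}$. The space $L^2_q$ has norm $\|\langle x\rangle^q\varphi\|$, and $W^{1,2}$, $W^{2,2}$ are the Sobolev spaces. Scalar products are linear in the second argument. For operators, $\ad_AY=[A,Y]$ and $\Im Y=(Y-Y^*)/2i$. The symbol $\one_{\{\cdot\}}$ stands for an indicator function or a spectral projection. The \emph{spectrum} of a bounded function of time is the support of its Fourier transform. Positive constants $c,C$ may change from line to line and never depend on $\eta$.

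\section{GENERAL FRAMEWORK AND MAIN RESULTS}

\subsection{Problem formulation}

\subsubsection{The controlled Coulomb system}

Consider $N\ge1$ electrons, finitely many nuclei with charges $Z_l>0$ and positions $R_l\in\R^3$, and a unit vector $\mathbf e\in\R^3$. In \eqref{single} we take
\[
H=\sum_{i=1}^N\Bigl(-\frac12\Delta_{x_i}-\sum_l\frac{Z_l}{|x_i-R_l|}\Bigr)+\sum_{i<j}\frac1{|x_i-x_j|},
\qquad z=\sum_{i=1}^N\mathbf e\cdot x_i .
\]
The state space $\cH$ is $L^2(\R^{3N})$, or the range of an orthogonal projection which is a linear combination of permutations of the electrons. The second option accounts for spin and the Pauli principle.

Let $u$ be piecewise continuous, and let $\dot\cA=u$ and $\dot\xi=\cA$, with $\cA=\xi=0$ at the initial time. The equation for $e^{i\cA z}\psi$ has a Hamiltonian with constant domain $W^{2,2}$, and this defines the unitary propagator $U(t,t_0)$ of \eqref{single}. The Kramers--Henneberger change of variables
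\begin{equation}\label{KH}
\psi(t,x)=e^{-i\cA z-\frac{iN}2\int\cA^2}\,\tilde\psi(t,x_1+\xi\mathbf e,\dots,x_N+\xi\mathbf e)
\end{equation}
gives $i\partial_t\tilde\psi=H_\xi\tilde\psi$, where $H_\xi$ is $H$ with the nuclei moved to $R_l+\xi(t)\mathbf e$.

Let $\Sigma$ be the bottom of the essential spectrum of $H$ on $\cH$. Let $\cT$ be the set of thresholds and eigenvalues of $H$ on $L^2(\R^{3N})$, the thresholds being $0$ and the eigenvalues of the ions with fewer electrons. This set is closed and countable \cite{PSS,FH}.

\subsubsection{Resonant levels and ionization rate}

Fix an eigenvalue $E_1<\Sigma$ of $H$ on $\cH$ and a carrier frequency $\omega>0$. For $m\in\Z$ put $E_m=E_1+(m-1)\omega$, and let $P_m$ be the orthogonal projection onto $\ker(H-E_m)\subset\cH$. Let $k\ge1$ be the least integer such that $E_1+k\omega\ge\Sigma$. We assume
\begin{equation}\label{NR}
P_m=0\quad\text{for }2\le m\le k,\qquad E_m\notin\cT\quad\text{for }m>k. \tag{NR}
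\end{equation}
The first condition only says that $E_1$ is the highest resonant level. The second excludes countably many $\omega$. The space $\cE=\bigoplus_m\operatorname{Ran}P_m$ is finite-dimensional, and on it we set $\mathsf m=\sum_m mP_m$.

For a small detuning $\nu$, lowest-order perturbation theory predicts the ionization rate
\begin{equation}\label{Gamma}
\Gamma(\nu)=-2\Im\Bigl(\mathcal M_\nu^*\bigl(E_1+k(\omega+\nu)+i0-H\bigr)^{-1}\mathcal M_\nu\Bigr)\ge0,
\end{equation}
where
\[
\mathcal M_\nu=z\bigl(E_1+(k-1)(\omega+\nu)-H\bigr)^{-1}z\cdots\bigl(E_1+(\omega+\nu)-H\bigr)^{-1}zP_1
\]
contains $k$ factors $z$. By \eqref{localdecay} below, $\Gamma(\nu)$ is a well-defined matrix on $\cE$, continuous in $\nu$.

\subsubsection{Narrow-band pulses and the rotating wave approximation}

\begin{defi}\label{adm}
Let $\eta,b>0$ and let $M\ge2k$ be an integer. A pair $(w,T)$, with $w:\R\to\C$ continuous and $T>0$, is \emph{$(\eta,b,M)$-admissible} if
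\[
\|w\|_\infty\le\eta,\qquad T\le\eta^{-M},\qquad\|w-\tilde w\|_\infty\le\eta^{M+2}
\]
for some bounded $\tilde w$ with spectrum in $[-b,b]$. The associated control is
\[
u(t)=w(t)e^{-i\omega t}+\bar w(t)e^{i\omega t},\qquad t\in[0,T].
\]
\end{defi}

Multiplying the three bounds by a fixed number only changes the constants in what follows. Since $b$ need not tend to $0$ with $\eta$, the envelope $w$ may vary much faster than the Rabi oscillations. The RWA replaces \eqref{single} by the equation on $\cE$ with Hamiltonian
\[
\hr(t)=\sum_m\bigl(w(t)P_mzP_{m-1}+\bar w(t)P_{m-1}zP_m\bigr).
\]

\subsubsection{Chirped pulses on a two-level transition}

A \emph{symmetry} is a unitary operator $\mathcal S$ on $\cH$ which commutes with $H$ and satisfies $\mathcal Sz\mathcal S^{-1}=\pm z$. It acts on $\cE$ by $\hat{\mathcal S}=\mathcal S(\pm1)^{\mathsf m}$. We say that the transition is \emph{two-level} if the following holds.
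\begin{enumerate}
\item[(TL)] There are unit vectors $e_0\in\operatorname{Ran}P_0$ and $e_1\in\operatorname{Ran}P_1$, with $d=\langle e_1,ze_0\rangle>0$, whose span is either $\cE$ or a joint eigenspace of a family of operators $\hat{\mathcal S}$.
\end{enumerate}
Under (TL) we write $\Gamma(\nu)$ for the number $\langle e_1,\Gamma(\nu)e_1\rangle$.

Let $v,\phi\in C^\infty([0,1],\R)$ satisfy
\begin{equation}\label{shape}
v(0)=v(1)=0,\qquad v\ne0\ \text{ on }(0,1),\qquad\phi'(0)\phi'(1)<0 .
\end{equation}
The chirped pulse with amplitude $\eta$, sweep $b$ and duration $T$, and its fidelity, are
\begin{equation}\label{chirp}
u(t)=2\eta\,v(t/T)\cos\bigl(\omega t+bT\phi(t/T)\bigr),\qquad\cF=|\langle e_1,U(T,0)e_0\rangle|^2 .
\end{equation}
The pulses of \cite{ABS} have $\eta=b=\epsilon^\alpha$ and $T=\epsilon^{-\alpha-1}$, while those of \cite{RABS} have $b$ fixed. The RWA followed by the adiabatic approximation predicts that $e_1$ has, at time $sT$, the population
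\[
\mathsf p(s)=\frac12\Bigl(1-\operatorname{sgn}(\phi'(0))\frac{b\phi'(s)}{\sqrt{b^2\phi'(s)^2+4\eta^2d^2v(s)^2}}\Bigr),
\]
which goes from $0$ to $1$.

\subsection{Main results}

\subsubsection{Reduction to the resonant levels}

\begin{teo}\label{reduction}
Assume \eqref{NR} and let $M\ge2k$. There exist $b_0,\eta_0,\gamma,C>0$ with the following property. For $\eta\le\eta_0$ and every $(\eta,b_0,M)$-admissible pair $(w,T)$, there are matrices $h(t)$, $G(t)$, $D(t)$ on $\cE$, continuous in $t\in[0,T]$, such that
\begin{equation}\label{sizes}
\|h-\hr\|+\|G-\Id\|\le C\eta^{7/4},\qquad\|D-\Di[w]\|\le C\eta^{2k+3/4},
\end{equation}
and every solution of $i\dot X=h(t)X$ satisfies, for $0\le t_0\le t\le T$,
\begin{gather}
\Bigl\|\one_{\{|x|\le\eta^{-\gamma}\}}\Bigl(U(t,t_0)e^{-it_0H}X(t_0)-e^{-itH}X(t)\Bigr)\Bigr\|\le C\eta^{3/4}\|X(t_0)\|,\label{approx}\\
\|X(t)\|\le(1+C\eta^{3/4})\|X(t_0)\|,\label{contract}\\
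\frac d{dt}\langle X,GX\rangle=-\langle X,DX\rangle.\label{balance}
\end{gather}
Here $\Di[w]$ is the explicit expression \eqref{Dion}, of degree $2k$ in $w$ and independent of $\eta$. It equals $|w|^{2k}\Gamma(\nu)$ when $w$ is a multiple of $e^{-i\nu t}$ with $|\nu|\le b_0$.
\end{teo}

The correction $h-\hr$ contains the Stark and Bloch--Siegert shifts. Identity \eqref{balance} shows that it produces no cumulative loss below the order $\eta^{2k}$. By \eqref{approx}, the probability lost by $X$ has left a large ball.

\subsubsection{Application to chirped pulses}

\begin{teo}\label{chirpthm}
Assume \eqref{NR}, {\rm(TL)} and \eqref{shape}, and fix $M$. Suppose either that $b=\eta$, or that $\phi'$ has a single zero, which is simple. There exist $b_1,C>0$ such that, for $\eta\le b\le b_1$ and $T\le\eta^{-M}$, the pulse \eqref{chirp} satisfies
\begin{equation}\label{upper}
1-\cF\le C\Bigl(\eta^{3/4}+\frac b{\eta^2T}+\eta^{2k}T\Bigr).
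\end{equation}
If moreover $\Gamma(0)>0$, then
\begin{equation}\label{law}
\Bigl|\cF-\exp\Bigl(-\eta^{2k}T\int_0^1v^{2k}\,\Gamma(b\phi')\,\mathsf p\,ds\Bigr)\Bigr|\le C\Bigl(\eta^{3/4}+\frac b{\eta^2T}\Bigr).
\end{equation}
The constants are uniform over $C^\infty$-compact families of pairs $(v,\phi)$ satisfying the hypotheses.
\end{teo}

The three approximations are therefore compatible in the window $b\eta^{-2}\ll T\ll\eta^{-2k}$, and its upper end is sharp when $\Gamma(0)>0$.

\begin{cor}\label{threshold}
Assume \eqref{NR}, {\rm(TL)} and \eqref{shape}. Let $\alpha>0$, $\eta=b=\epsilon^\alpha$, $T=\epsilon^{-\alpha-1}$, and let $\epsilon\to0$.
\begin{enumerate}[(i)]
\item If $\alpha>\frac1{2k-1}$, then $\cF\to1$.
\item If $\alpha=\frac1{2k-1}$ and $\Gamma(0)>0$, then $\cF\to\exp\bigl(-\Gamma(0)\int_0^1v^{2k}\mathsf p\,ds\bigr)\in(0,1)$.
\item If $\alpha<\frac1{2k-1}$ and $\Gamma(0)>0$, then $\cF\to0$, and $U(T,0)e_0\to0$ in $L^2_{\mathrm{loc}}$.
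\end{enumerate}
\end{cor}

For $k=1$ and a fixed sweep $b$ the window is empty. Theorem~\ref{ensemble}, in Section~\ref{robust}, shows that this obstruction to robust control is shared by all admissible pulses.

\section{APPROXIMATION RESULTS}

\subsection{Spectral and propagation estimates}

We use three known facts about $H$ on $L^2(\R^{3N})$.
\begin{enumerate}
\item[(P1)] If $|f^{(j)}(\lambda)|\le C_j\langle\lambda\rangle^{-1-j}$ for all $j$, then $f(H)$ is bounded on each $L^2_q$, with a norm bounded linearly by finitely many $C_j$. This follows from the Helffer--Sj\"ostrand formula by commuting $x$ through resolvents. In particular $\cE\subset L^2_q$, and for $g\in C_c^\infty$ the norm of $e^{-i\tau H}g(H)$ on $L^2_q$ grows at most polynomially in $\tau$.
\item[(P2)] (Mourre estimate \cite{PSS,FH}.) Let $A_{\mathrm{dil}}=\frac12(x\cdot p+p\cdot x)$. Every $\lambda\notin\cT$ lies in an open interval whose spectral projection $\Pi$ satisfies $\Pi\,i[H,A_{\mathrm{dil}}]\,\Pi\ge\mu\Pi$ for some $\mu>0$.
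\item[(P3)] (Minimal velocity \cite[Theorem~1.1]{HSS}.) Let $A$ be self-adjoint, with $\ad_A^nf(H)$ bounded for all $n$ and all $f\in C_c^\infty$. Suppose that $\Pi\,i[H,A]\,\Pi\ge\mu\Pi$ for the spectral projection $\Pi$ of an open interval. Then, for $g\in C_c^\infty$ supported in that interval, $0<\mu'<\mu$ and every $j$,
\[
\bigl\|\one_{\{A\le a_0+\mu't\}}e^{-itH}g(H)\one_{\{A\ge a_0\}}\bigr\|\le C_jt^{-j},\qquad t\ge1,\ a_0\in\R.
\]
\end{enumerate}

\subsection{A monotone escape observable}\label{escape}

Let $\chi(r)=e^{-1/(r-1)}$ for $r>1$ and $\chi(r)=0$ for $r\le1$. The function $\rho(r)=(r-1)\chi(r)$ is convex, and
\begin{equation}\label{rho}
\rho\rho'=r\chi^2,\qquad\rho\rho''=\frac{\chi^2}{(r-1)^2}.
\end{equation}
Fix $\ell_0\ge1$ with $|R_l|\le\ell_0/4$ for all $l$, and fix $\kappa\in(0,1]$. For $t\ge0$ put
\[
\ell=\ell_0+\kappa t,\qquad a(t,x)=\frac{\ell^2}2\sum_i\rho\Bigl(\frac{|x_i|}\ell\Bigr)^2,\qquad A(t)=\partial_ta+\frac12(\nabla a\cdot p+p\cdot\nabla a).
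\]
In the variables $y_i=x_i/\ell$ we have
\[
\cV:=\nabla a\cdot\nabla=\sum_i\chi(|y_i|)^2\,y_i\cdot\nabla_{y_i},\qquad\partial_ta=\kappa\sum_i\chi(|y_i|)^2(\ell-2|x_i|).
\]
The function $\partial_t^2a$ and the spatial derivatives of positive order of $\nabla a$ and $\partial_ta$ are bounded, uniformly in $t$. Hence $A(t)$ is self-adjoint, and $e^{i\theta A(t)}$ is the composition with the flow of $\cV$, multiplied by a smooth factor. This group preserves $C_c^\infty$ and has norm at most $Ce^{C|\theta|}$ on $W^{1,2}$ and $W^{2,2}$. It is the identity on functions supported in the \emph{core}
\[
\mathcal C_t=\{x:\ |x_i|\le\ell\ \text{ for all }i\}.
\]

In this subsection the initial time is $0$ and we assume $|\xi(t)|\le\kappa t/4$. The moving nuclei then stay in the ball of radius $\ell/2$. For a constant $K$, the Heisenberg derivative of $A+K\log\ell$ is
\[
Q(t)=\partial_tA+i[H_\xi,A]+\frac{K\kappa}\ell,
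\]
a bounded form on $W^{1,2}$. We write $Q(\varphi)=\langle\varphi,Q\varphi\rangle$.

\begin{lem}\label{domination}
There are constants $K$ and $C_n$, independent of $t$ and $\xi$, such that $Q\ge0$ and
\[
|\langle\varphi,(\ad_A^nQ)\varphi\rangle|\le C_nQ(\varphi),\qquad\varphi\in C_c^\infty,\ n\ge1.
\]
\end{lem}

\begin{proof}
Call a smooth function $f$ on $\R^3$ a \emph{symbol} if $|\nabla^jf(y)|\le C_j\langle y\rangle^{-j}$ for all $j$. Symbols form an algebra which is stable under $\chi^2y\cdot\nabla$. For a multiplication operator $f$ we have $i[A,f]=\cV f$.

Let $V_{\mathrm{nuc}}$ be the nuclear part of the potential of $H_\xi$. A direct computation gives $Q=Q_{\mathrm{kin}}+\sum_{i<j}Q_{ij}+Q_0$, with
\begin{gather*}
Q_{\mathrm{kin}}=\partial_t^2a+\partial_t\nabla a\cdot p+p\cdot\partial_t\nabla a+p\cdot(\nabla^2a)p,\\
Q_{ij}=-\cV|x_i-x_j|^{-1},\qquad Q_0=\frac{K\kappa}\ell-\frac14\Delta^2a-\cV V_{\mathrm{nuc}}.
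\end{gather*}

\emph{The term $Q_0$.} Since $\chi$ vanishes in the unit ball and the nuclei lie in $|y|\le1/2$, the last two terms of $Q_0$ are $\ell^{-1}$ times sums of symbols of the $y_i$, uniformly in $t$ and $\xi$. For $K$ large we get $Q_0\ge\ell^{-1}$ and $|\cV^nQ_0|\le C_n\ell^{-1}$.

\emph{The kinetic term.} It is a sum over the electrons, so we consider one electron and drop its index. Put $r=|x|/\ell$, $\hat x=x/|x|$, $\varpi=\hat x\cdot p-\kappa r$, and
\[
S_0=\ell^{-1/2},\qquad S_1=\rho'\varpi+\kappa\rho,\qquad S_2=\frac\chi{r-1}\varpi,\qquad S_3=\chi\,\hat x\times p.
\]
The Hessian of $a$ in $(t,x)$ is $d(\ell\rho)\otimes d(\ell\rho)+\ell\rho\,\nabla_{t,x}^2(\ell\rho)$. Evaluating it on $(\varphi,p\varphi)$ and using \eqref{rho}, we find
\[
\langle\varphi,Q_{\mathrm{kin}}\varphi\rangle=\|S_1\varphi\|^2+\|S_2\varphi\|^2+\|S_3\varphi\|^2.
\]
Moreover $A=A^\circ-\frac i2\Delta a$ with $A^\circ=\ell\rho S_1$. The operator $A^\circ$ commutes with $x\times p$, and the rule $i[\varpi,f(r)]=\ell^{-1}f'(r)$ gives
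\[
i[A^\circ,f(r)]=r\chi^2f',\qquad i[A^\circ,S_1]=-\rho'^2S_1,\qquad i[A^\circ,\varpi]=(\rho'^2-\rho\rho'')\varpi-2\rho'S_1.
\]
The functions $\rho'$ and $\chi/(r-1)$ are symbols. So are the logarithmic derivatives of $\chi/(r-1)$ and of $\chi/r$, once multiplied by $r\chi^2$. Finally, $[\Delta a,S_j]$ is $\ell^{-1}$ times a symbol. Thus each $[A,S_j]$ is a linear combination of $S_0,\dots,S_3$ whose coefficients are symbols, uniformly in $t$. By induction the same holds for $\ad_A^nS_j$. The Leibniz rule now gives
\[
|\langle\varphi,(\ad_A^nQ_{\mathrm{kin}})\varphi\rangle|\le C_n\sum_{j=0}^3\|S_j\varphi\|^2\le C_n\langle\varphi,(Q_{\mathrm{kin}}+Q_0)\varphi\rangle.
\]

\emph{The repulsion.} For $y\in\R^3$ let $Y_n(y)=(\chi^2y\cdot\nabla)^ny$. Then $Y_n(y)=\mu_n(|y|)y$, with $\mu_0=1$ and $\mu_{n+1}=\chi^2(r\mu_n)'$. The Jacobian matrix $Y_n'$ is symmetric, with eigenvalues $\mu_n$ and $(r\mu_n)'$. We have $\chi^2\le Y_1'\le C$. For $n\ge2$ the function $\mu_n$ contains a factor $\chi^4$, and $\|Y_n'\|\le C_n\chi^2$. Hence
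\[
|\mathbf v\cdot Y_n'\mathbf v|+|Y_n'\mathbf v|^2\le C_n\,\mathbf v\cdot Y_1'\mathbf v,\qquad\mathbf v\in\R^3,\ n\ge1.
\]
Put $d_n=Y_n(y_i)-Y_n(y_j)$. Integrating along the segment from $y_j$ to $y_i$, with $\mathbf v=d_0$, gives
\[
|d_n\cdot d_0|+|d_n|^2\le C_n\,d_1\cdot d_0,\qquad0\le d_1\cdot d_0\le C|d_0|^2.
\]
The function $J=|d_0|^2$ satisfies $\cV^nJ=\sum_l\binom nld_l\cdot d_{n-l}$. Therefore $0\le\cV J\le CJ$ and $|\cV^nJ|\le C_n\cV J$ for $n\ge1$. Now $Q_{ij}=-\ell^{-1}\cV J^{-1/2}\ge0$, and $\cV^nQ_{ij}$ is $\ell^{-1}J^{-1/2}$ times a polynomial, without constant term, in the quotients $\cV^lJ/J$, $l\ge1$. Thus $|\cV^nQ_{ij}|\le C_nQ_{ij}$.

All three parts of $Q$ are nonnegative, and adding the estimates proves the lemma.
\end{proof}

Positivity of $Q$ alone controls only the mean value of $A$. The domination of the higher commutators controls its distribution.

\begin{lem}\label{monotone}
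Let $j\ge1$ and $f(\lambda)=\int_\lambda^\infty(1+\mu^2)^{-2j}d\mu$. There is $\Lambda\ge1$, independent of $\xi$ and of $a_0\in\R$, such that, with
\[
B(t)=\Lambda^{-1}\bigl(A(t)+K\log(\ell/\ell_0)-a_0\bigr),
\]
the function $\langle\tilde\psi(t),f(B(t))\tilde\psi(t)\rangle$ is nonincreasing for every solution of $i\partial_t\tilde\psi=H_\xi\tilde\psi$.
\end{lem}

\begin{proof}
By density we may take $\tilde\psi(0)\in W^{2,2}$. A rational function $F$ which vanishes at infinity and has poles only at $\pm i$ can be written $F(\lambda)=\int\hat F(\theta)e^{i\theta\lambda}d\theta$, with $|\hat F(\theta)|\le Ce^{-|\theta|/2}$. For $\Lambda$ large this decay dominates the growth of $e^{i\theta B}$ on $W^{1,2}$, so the integrals below converge.

Take $F=-f'$. Up to a constant, $f(\lambda)$ is the principal value of $-\int\hat F(\theta)(i\theta)^{-1}e^{i\theta\lambda}d\theta$. Duhamel's formula for the Heisenberg derivative of $e^{i\theta B}$ then gives
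\[
\frac d{dt}\langle\tilde\psi,f(B)\tilde\psi\rangle=-\frac1\Lambda\int_0^1I_\sigma\,d\sigma,\qquad
I_\sigma=\int\hat F(\theta)\bigl\langle e^{-i\theta\sigma B}\tilde\psi,Qe^{i\theta(1-\sigma)B}\tilde\psi\bigr\rangle d\theta.
\]
We show that $I_\sigma\ge0$. Let $\nu=\sigma\lambda+(1-\sigma)\mu$, so that $\lambda=\nu+(1-\sigma)(\lambda-\mu)$ and $\mu=\nu-\sigma(\lambda-\mu)$. Expanding in powers of $\lambda-\mu$ yields
\begin{equation}\label{algebra}
(1+\lambda^2)^j\,F(\nu)\,(1+\mu^2)^j=1+\sum_{n=1}^{4j}(\lambda-\mu)^nF_{n,\sigma}(\nu),
\end{equation}
where the $F_{n,\sigma}$ are rational functions of the above type, uniformly in $\sigma$. Substitute for $\lambda$ and $\mu$ the left and right multiplications by $B$, and apply \eqref{algebra} to $Q$. With $\varphi=(1+B^2)^{-j}\tilde\psi$ we obtain
\begin{equation}\label{factor}
I_\sigma=Q(\varphi)+\sum_{n=1}^{4j}\Lambda^{-n}\int\hat F_{n,\sigma}(\theta)\bigl\langle e^{-i\theta\sigma B}\varphi,(\ad_A^nQ)e^{i\theta(1-\sigma)B}\varphi\bigr\rangle d\theta.
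\end{equation}
For $\varphi\in C_c^\infty$ this substitution is an integration by parts in $\theta$. The identity extends to our $\varphi$ because $C_c^\infty$ is dense in $W^{1,2}$ and invariant under $e^{i\theta B}$, hence a core for the powers of $B$ in $W^{1,2}$.

Lemma~\ref{domination} with $n=1$ and Gronwall's lemma give $Q(e^{i\theta B}\varphi)\le e^{C_1|\theta|/\Lambda}Q(\varphi)$. The forms $i^n\ad_A^nQ$ are Hermitian and dominated by $C_nQ$, so the scalar products in \eqref{factor} are at most $C_ne^{C_1|\theta|/2\Lambda}Q(\varphi)$ in modulus. Hence $I_\sigma\ge(1-C/\Lambda)Q(\varphi)\ge0$ for $\Lambda$ large.
\end{proof}

\subsection{Emitted waves do not return}

\begin{prop}\label{noreturn}
Let $g\in C_c^\infty(\R\setminus\cT)$. There is $c>0$, and for every $j$ there are $q$ and $C$, such that
\[
\bigl\|\one_{\{|x|\le c\tau\}}\,U(t_1,t_0)\,e^{-i\tau H}g(H)\langle x\rangle^{-q}\bigr\|\le C\tau^{-j}
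\]
whenever $\tau\ge1$, $0\le t_1-t_0\le e^{c\tau}$, and $\bigl|\int_{t_0}^tu\bigr|\le c$ for all $t\in[t_0,t_1]$.
\end{prop}

\begin{proof}
We may assume that $\tau$ is large and, by a partition of unity, that $g$ is supported in a small interval $I$ around some $\lambda\notin\cT$. Let $\Pi$ be the spectral projection of $I$.

We first check that (P3) applies to $A_0=A(0)$. Write $A_0=A_{\mathrm{dil}}+A'+\partial_ta(0)$. The vector field $\nabla a-x$ is bounded at $t=0$, so $A'$ is $H$-bounded, and it does not depend on $\kappa$. Thus $\Pi[H,A']\Pi=\Pi[H-\lambda,A']\Pi=O(|I|)$. Also $\Pi[H,\partial_ta(0)]\Pi=O(\kappa)$. By (P2), the Mourre estimate holds for $A_0$ if $|I|$ and $\kappa$ are small. We fix such a $\kappa$.

The operator $\ad_{A_0}^nH$ is the sum of a second-order operator with bounded coefficients and a potential bounded by $C_n(1+\sum|x_i-x_{i'}|^{-1})$. By the Helffer--Sj\"ostrand formula, for $f\in C_c^\infty$ the operator $\ad_{A_0}^nf(H)$ maps $L^2_q$ into $\langle x\rangle^{-q}W^{2,2}$ for all $q\ge0$. So (P3) applies. Moreover $A_0\ad_{A_0}^nf(H)$ maps $L^2_{q+1}$ into $L^2_q$. Writing $f$ as a product of $j$ cutoffs and distributing the factors $A_0$ among them, we see that $A_0^jf(H)\langle x\rangle^{-j}$ is bounded.

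Let $\|\varphi\|_{L^2_j}\le1$ and $\psi_0=e^{-i\tau H/2}g(H)\varphi$. Write $g=gf$ with $f\in C_c^\infty$, and use (P3) with $t=\tau/2$ and $a_0=-\mu'\tau/4$. This gives
\begin{equation}\label{initial}
\|\one_{\{A_0\le\mu'\tau/4\}}\psi_0\|\le C\tau^{-j}.
\end{equation}

Let $\psi$ solve \eqref{single} with $\psi(0)=\psi_0$, the control being $0$ on $[0,\tau/2]$ and then a translate of $u|_{[t_0,t_1]}$. We must estimate $\psi(t_*)$, where $t_*=\tau/2+t_1-t_0$. If $c\le\kappa/4$, then $|\xi(t)|\le\kappa t/4$, and Lemma~\ref{monotone} applies to the function $\tilde\psi$ of \eqref{KH}. With the function $f$ of that lemma and $a_0=\mu'\tau/8$, \eqref{initial} gives
\[
\langle\tilde\psi(t_*),f(B(t_*))\tilde\psi(t_*)\rangle\le\langle\psi_0,f(B(0))\psi_0\rangle\le C\tau^{-2j}+Cf\Bigl(\frac{\mu'\tau}{8\Lambda}\Bigr)\le C\tau^{-2j}.
\]
If $c<\mu'/(8K)$ and $\tau$ is large, then $K\log(\ell/\ell_0)\le a_0$ at time $t_*$. The functions supported in $\mathcal C_{t_*}$ form a subspace which reduces $A(t_*)$ and on which it vanishes. Hence $f(B(t_*))\ge f(0)\one_{\mathcal C_{t_*}}$, and $\|\one_{\mathcal C_{t_*}}\tilde\psi(t_*)\|\le C\tau^{-j}$. Finally $c\tau\le\ell/2$ and $|\xi|\le\ell/4$ at time $t_*$, so the translation in \eqref{KH} maps $\{|x|\le c\tau\}$ into the core.
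\end{proof}

The case $t_1=t_0$ contains the usual local decay estimate: for every $j$ there is $q$ such that
\begin{equation}\label{localdecay}
\|\langle x\rangle^{-q}e^{-i\tau H}g(H)\langle x\rangle^{-q}\|\le C\langle\tau\rangle^{-j}.
\end{equation}

\subsection{Averaging with an outgoing remainder}

From now on we work in $\cH$ and assume \eqref{NR}. Put $\bar n=M+2$, and let $m_-$ be the least index with $P_m\ne0$. Choose $0<\delta<\omega/2$ such that, for $m_--\bar n\le m\le\bar n+1$, the interval $[E_m-4\delta,E_m+4\delta]$ contains no spectrum of $H$ other than $E_m$ if $m\le k$, and no point of $\cT$ if $m>k$. Let $g_m$ be a smooth cutoff supported in this interval and equal to $1$ on $[E_m-3\delta,E_m+3\delta]$. Then $g_m(H)=P_m$ for $m\le k$. Let $\zeta\in C_c^\infty((-2\delta,2\delta))$ equal $1$ on $[-\delta,\delta]$, and let $\vartheta$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. We set $b_0=\delta/(\bar n+1)$.

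For $L\ge1$ and a bounded continuous vector-valued function $F$, define
\begin{align*}
K_m(\tau)&=\frac1{2\pi}\int e^{-i\nu\tau}\zeta(\nu)\,\frac{1-g_m(H)}{\nu+E_m-H}\,d\nu,\\
\cR_m^LF(t)&=(K_m*F)(t)-i\int_0^\infty\vartheta(\tau/L)\,e^{-i\tau(H-E_m)}g_m(H)F(t-\tau)\,d\tau,\\
\cW_m^LF(t)&=\int_0^\infty L^{-1}\vartheta'(\tau/L)\,e^{-i\tau(H-E_m)}g_m(H)F(t-\tau)\,d\tau.
\end{align*}
The two integrals over $(0,\infty)$ are omitted when $m\le k$. By (P1), $K_m(\tau)$ decays rapidly in $\tau$ as an operator on each $L^2_q$. The function $\cR_m^LF$ is $C^1$ in $L^2$ and continuous in $W^{2,2}$, and
\begin{equation}\label{homological}
(i\partial_t-H+E_m)\cR_m^LF=(1-P_m)F+\cW_m^LF-(1-g_m(H))\bigl(1-\zeta(i\partial_t)\bigr)F.
\end{equation}
The last term vanishes if $F$ has spectrum in $(-\delta,\delta)$. The term $\cW_m^LF$ is a wave emitted at least $L$ units of time earlier.

Let $1=L_0\le L_1\le\dots\le L_{\bar n}$. We define time-dependent maps on $\cE$ by $\Phi_m^0=P_m$ and, for $1\le n\le\bar n$,
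\begin{equation}\label{recursion}
\begin{gathered}
F_m^n=wz\Phi_{m-1}^{n-1}+\bar wz\Phi_{m+1}^{n-1}-\sum_{l=1}^{n-1}\Phi_m^lh^{n-l},\\
h^n=\sum_mP_mF_m^n,\qquad\Phi_m^n=\cR_m^{L_n}F_m^n,\qquad\Omega_m^n=\cW_m^{L_n}F_m^n.
\end{gathered}
\end{equation}
Superscripts here are indices, not powers. Then $h^1=\hr$, and $P_m\Phi_m^n=0$ for $n\ge1$. By induction,
\begin{equation}\label{support}
F_m^n=\Phi_m^n=\Omega_m^n=0\quad\text{unless }m_--n\le m\le n+1,\qquad\Omega_m^n=0\quad\text{unless }m>k.
\end{equation}
We denote by $\Phi_m$, $\Omega_m$ and $h$ the sums over $n\le\bar n$.

To estimate these objects, call a \emph{term of degree $n$} a finite sum of expressions
\[
Y[w](t)=\int_{\R^n}w^\sharp(t-\tau_1)\cdots w^\sharp(t-\tau_n)\,\mathcal K(d\tau).
\]
Here each $w^\sharp$ is $w$ or $\bar w$, and $\mathcal K$ is a measure, independent of $w$, with values in the linear maps from $\cE$ to $\cH$. Let $[Y]_q$ be the sum of the quantities $\int\langle\tau\rangle^2\|\mathcal K(d\tau)\|_{\cE\to L^2_q}$. If $\|w\|_\infty\le\eta$, then $\|Y[w](t)\|_{\cE\to L^2_q}\le\eta^n[Y]_q$.

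The objects in \eqref{recursion} are terms of degree $n$. By (P1) and induction, for every $q$ there is an exponent $a_q$, independent of the $L_n$, such that
\begin{equation}\label{poly}
[F_m^n]_q+[h^n]_q\le CL_{n-1}^{a_q},\qquad[\Phi_m^n]_q+[\Omega_m^n]_q\le CL_n^{a_q}.
\end{equation}

\begin{lem}\label{scales}
One can choose $L_n=\eta^{-\gamma_n}$, with $\gamma_n>0$ for $1\le n\le\bar n$, and $\gamma>0$, so that all the terms in \eqref{recursion} satisfy $[\,\cdot\,]_1\le C\eta^{-1/12}$ and the following holds. For $\eta$ small and every $(\eta,b_0,M)$-admissible pair,
\begin{gather}
i\dot\Phi_m+\Phi_mh-(H-E_m)\Phi_m-wz\Phi_{m-1}-\bar wz\Phi_{m+1}=\Omega_m+O(\eta^{M+1}),\label{intertwine}\\
\bigl\|\one_{\{|x|\le\eta^{-\gamma}\}}U(t,t')\Omega_m(t')\bigr\|\le C\eta^{M+1},\qquad0\le t'\le t\le T.\label{gone}
\end{gather}
\end{lem}

\begin{proof}
We choose the exponents in decreasing order of $n$. By \eqref{poly}, a small $\gamma_{\bar n}$ gives the bound on $[\,\cdot\,]_1$. Given $\gamma_n$, take $j$ with $j\gamma_n\ge M+1$, and let $q_n$ be a weight provided by Proposition~\ref{noreturn} for this $j$ and the cutoffs $g_m$, $m>k$. If $n\ge2$, choose $\gamma_{n-1}\le\gamma_n$ so small that $[F_m^n]_{q_n}\le C\eta^{-1}$. For $n=1$ this bound is automatic. In all cases $\|F_m^n(t)\|_{\cE\to L^2_{q_n}}\le C$. Put $\gamma=\gamma_1/2$.

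Up to $O(\eta^{M+2})$, the control is a function of size $O(\eta)$ with spectrum in a fixed compact set not containing $0$. Such a function is the derivative of its convolution with a fixed Schwartz function. Hence $|\int_{t'}^tu|\le C\eta$ on $[0,T]$. Also $T\le e^{cL_1}$ and $\eta^{-\gamma}\le cL_1$ for $\eta$ small. The integral defining $\Omega_m^n$ runs over $\tau\in[L_n,2L_n]$, so Proposition~\ref{noreturn} gives \eqref{gone}.

For $1\le n\le\bar n$, the part of degree $n$ of the left-hand side of \eqref{intertwine} is
\[
(i\partial_t-H+E_m)\Phi_m^n+P_mh^n-F_m^n=\Omega_m^n-(1-g_m(H))\bigl(1-\zeta(i\partial_t)\bigr)F_m^n,
\]
by \eqref{homological}. The last term vanishes when $w$ is replaced by the function $\tilde w$ of Definition~\ref{adm}, since $F_m^n[\tilde w]$ has spectrum in $[-nb_0,nb_0]$. By multilinearity it is $O(\eta^{M+2-1/12})$ for $w$. The part of degree $0$ vanishes, and the parts of degree larger than $\bar n$ are $O(\eta^{\bar n+1-1/6})$.
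\end{proof}

By \eqref{support}, the lowest-order source in the continuum is
\[
F:=F_{k+1}^k=wz\,\cR_k\,wz\cdots\cR_2\,wzP_1.
\]
It does not depend on the $L_n$, because $\cR_m=K_m*{}$ for $m\le k$. We define
\begin{equation}\label{Dion}
\Di[w]=-2\Im\bigl(F^*\,\cR_{k+1}^\infty F\bigr),
\end{equation}
where $L=\infty$ means that $\vartheta$ is replaced by $1$. By \eqref{localdecay} this is a term of degree $2k$ with $[\Di]_0<\infty$. On a function $e^{-i\nu t}\varphi$ with $|\nu|\le\delta$, the operators $\cR_m$, $2\le m\le k$, and $\cR_{k+1}^\infty$ act as $(E_m+\nu+i0-H)^{-1}$. Hence $\Di[w]=|w|^{2k}\Gamma(\nu)$ if $w$ is a multiple of $e^{-i\nu t}$ with $|\nu|\le b_0$.

\begin{proof}[Proof of Theorem~\ref{reduction}]
By Lemma~\ref{scales}, a product of at most three of the terms in \eqref{recursion} or their adjoints, of total degree $n$, is $O(\eta^{n-1/4})$. In particular $h-\hr=O(\eta^{7/4})$.

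Let $i\dot X=hX$ and $\Psi(t)=\sum_me^{-iE_mt}\Phi_m(t)X(t)$. Then $\|\Psi-e^{-itH}X\|\le C\eta^{3/4}\|X\|$, and \eqref{intertwine} gives
\[
(i\partial_t-H-uz)\Psi=\sum_me^{-iE_mt}\Omega_mX+O(\eta^{M+1})\|X\|.
\]
We apply Duhamel's formula, which is legitimate because $e^{i\cA z}\Psi$ is $C^1$ in $L^2$ and continuous in $W^{2,2}$. By \eqref{gone} and $T\le\eta^{-M}$, we obtain \eqref{approx} with $\sup_{[t_0,t]}\|X\|$ in place of $\|X(t_0)\|$ on the right. Unit vectors of $\cE$ have norm $O(\eta)$ outside the ball $\{|x|\le\eta^{-\gamma}\}$. Since $U$ is unitary, it follows that
\[
\|X(t)\|\le\|X(t_0)\|+C\eta^{3/4}\sup_{[t_0,t]}\|X\|.
\]
Taking the supremum over $t$ proves \eqref{contract}, and then \eqref{approx}.

Put $Y=\Phi_{k+1}^k$ and
\[
G^0=\sum_m\Phi_m^*\Phi_m,\qquad G=G^0-Y^*Y,\qquad D=-\dot G-i(h^*G-Gh).
\]
Then \eqref{balance} holds by definition. Since $P_m\Phi_m^n=0$ for $n\ge1$, the matrix $G-\Id$ consists of terms of degree at least $2$, and is $O(\eta^{7/4})$.

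It remains to compute $D$. Multiply \eqref{intertwine} on the left by $\Phi_m^*$, sum over $m$ and take imaginary parts. The terms containing $H$ or $z$ add up to a Hermitian matrix, so
\[
\dot G^0+i(h^*G^0-G^0h)=2\Im\sum_m\Phi_m^*\Omega_m+O(\eta^{M+1}).
\]
By \eqref{support}, the sum on the right has degree at least $2k$, and its only part of degree $2k$ is $Y^*\Omega_{k+1}^k$. On the other hand, \eqref{homological} gives
\[
\frac d{dt}Y^*Y=2\Im\bigl(Y^*(F+\Omega_{k+1}^k)\bigr)+O(\eta^{M+1}).
\]
Subtracting, we find
\begin{equation}\label{Dexp}
D=-2\Im\bigl(F^*\cR_{k+1}^{L_k}F\bigr)+(\text{terms of degree}\ge2k+1)+O(\eta^{M+1}),
\end{equation}
where the terms in parentheses satisfy $[\,\cdot\,]_0\le C\eta^{-1/4}$. By \eqref{localdecay}, replacing $L_k$ by $\infty$ changes the first term by a term of degree $2k$ with $[\,\cdot\,]_0\le C\eta$. Since $M\ge2k$, this proves \eqref{sizes}.
\end{proof}

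The construction gives some further information, needed in the next section. For an interval $I$ we call $\cJ(I)=\int_I|w|^2dt$ the \emph{fluence}.

\begin{lem}\label{further}
In Theorem~\ref{reduction} the following also hold.
\begin{enumerate}[(i)]
\item The matrices $h-\hr$ and $G-\Id$ are finite sums of terms of degree at least $2$ with $[\,\cdot\,]_0\le C\eta^{-1/4}$. Each of $Y=h,G,\Di$ satisfies $Y[e^{i\theta}w]=e^{i\theta\mathsf m}Y[w]e^{-i\theta\mathsf m}$ for $\theta\in\R$.
\item The matrix $h$ commutes with $\hat{\mathcal S}$ for every symmetry $\mathcal S$.
\item For every interval $I\subset[0,T]$,
\[
\int_I\|h-\hr\|\,dt\le C(\cJ(I)+\eta),\qquad\int_I\|D-\Di\|\,dt\le C\eta^{3/4}(\cJ(I)+1).
\]
\end{enumerate}
\end{lem}

\begin{proof}
The first assertion of (i) was obtained above. Induction in \eqref{recursion} gives $\Phi_m^n[e^{i\theta}w]=e^{im\theta}\Phi_m^n[w]e^{-i\theta\mathsf m}$ and $\mathcal S\Phi_m^n=(\pm1)^m\Phi_m^n\hat{\mathcal S}$, together with the same identities for $F_m^n$. This proves the rest of (i) and (ii).

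Since $\int_I|w(t-\tau)|^2dt\le\cJ(I)+\eta^2|\tau|$, a term of degree $n\ge2$ satisfies
\[
\int_I\|Y[w]\|\,dt\le C\eta^{n-2}[Y]_0\,(\cJ(I)+\eta^2).
\]
The term $h^2=\sum_mP_mz(w\Phi_{m-1}^1+\bar w\Phi_{m+1}^1)$ has $[h^2]_0\le C$, by \eqref{localdecay}. Now (iii) follows from (i), from \eqref{Dexp} and from $T\le\eta^{-M}$.
\end{proof}

\section{CONTROL OF TWO-LEVEL TRANSITIONS}

In this section we assume \eqref{NR} and (TL). By Lemma~\ref{further}(ii), $h$ preserves the span of $e_0$ and $e_1$. We restrict all matrices and quadratic forms to it and write $X=(X_0,X_1)$. If $X(0)=e_0$, then \eqref{approx} gives
\begin{equation}\label{readout}
|\langle e_1,U(T,0)e_0\rangle|=|X_1(T)|+O(\eta^{3/4}).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{chirpthm}]
We may assume that $M\ge2k$ is an integer. We may also assume that $\eta$ is small and that $\lambda=\eta^2T/b$ is large, since otherwise the estimates are trivial. In particular $T\ge1/\eta$.

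\emph{Rotating frame.} Extend $v$ and $\phi$ to functions in $C_c^\infty(\R)$, and put $\Theta(t)=bT\phi(t/T)$. The envelope of \eqref{chirp} is $w(t)=\eta v(t/T)e^{-i\Theta(t)}$. If $b\|\phi'\|_\infty\le b_0/2$, integration by parts shows that its Fourier transform is $O(T(T|\nu|)^{-j})$ for $|\nu|\ge b_0$ and all $j$. Hence $(w,T)$ is admissible, up to a constant factor.

Let $s=t/T$. The function
\[
e^{i\Theta(t)}w(t-\tau)=\eta\,v(s-\tau/T)\,e^{ibT(\phi(s)-\phi(s-\tau/T))}
\]
has $j$-th derivative in $s$ of size $O(\eta\langle\tau\rangle^j)$, and it equals $\eta v(s)e^{ib\phi'(s)\tau}+O(\eta\langle\tau\rangle^2/T)$. Denote by a tilde the conjugation of a matrix by $e^{i\Theta(t)\mathsf m}$. By Lemma~\ref{further}(i) and \eqref{sizes}, as functions of $s$,
\begin{equation}\label{slow}
\begin{gathered}
\tilde h=\eta dv\,\sigma_x+O_{C^2}(\eta^{7/4}),\qquad\tilde G=\Id+O_{C^2}(\eta^{7/4}),\\
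\tilde D=\eta^{2k}\bigl(v^{2k}\Gamma(b\phi')\,\mathsf m+O(\eta^{3/4})\bigr).
\end{gathered}
\end{equation}
Here $\boldsymbol\sigma=(\sigma_x,\sigma_y,\sigma_z)$ are the Pauli matrices and $\mathsf m=\operatorname{diag}(0,1)$. The vector $\tilde X(s)=e^{i\Theta\mathsf m}X(sT)$ solves
\begin{equation}\label{rotating}
i\tilde X'=T\,\mathsf h(s)\tilde X,\qquad\mathsf h=\tilde h-b\phi'\mathsf m,\qquad\tilde X(0)=e_0.
\end{equation}
By \eqref{contract}, the forward propagator of \eqref{rotating} has norm at most $2$. Identity \eqref{balance}, which holds for all solutions, becomes
\begin{equation}\label{balance2}
T^{-1}\tilde G'+i(\mathsf h^*\tilde G-\tilde G\mathsf h)=-\tilde D.
\end{equation}

\emph{Adiabatic following.} Put $\varrho=\eta/b\le1$ and $\mathsf g(s)=\varrho+|s-s_*|$, where $s_*$ is a zero of $\phi'$. Up to a multiple of the identity, $\mathsf h=\frac b2\,\mathbf n\cdot\boldsymbol\sigma$, where
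\[
\mathbf n=\mathbf n_0+O_{C^2}(\varrho\eta^{3/4})\in\C^3,\qquad\mathbf n_0=(2\varrho dv,0,\phi').
\]
Under either hypothesis of the theorem, $c\mathsf g\le|\mathbf n_0|\le C\mathsf g$. Let $\varsigma=\sqrt{\mathbf n\cdot\mathbf n}=|\mathbf n_0|(1+O(\eta^{3/4}))$, and consider the spectral projection
\[
\Pi=\frac12\bigl(\Id+\operatorname{sgn}(\phi'(0))\,\varsigma^{-1}\mathbf n\cdot\boldsymbol\sigma\bigr).
\]
Let $\mu$ be the corresponding eigenvalue of $\mathsf h$ and $\mu^c$ the other one, so that $\mu-\mu^c=\pm b\varsigma$. The projection $\Pi$ is within $O(\eta^{3/4})$ of the orthogonal projection $\Pi_0$ built from $\mathbf n_0$, and $\langle e_1,\Pi_0e_1\rangle=\mathsf p$. The first two components $\mathbf n_\perp$ of $\mathbf n$ are $O_{C^2}(\varrho)$. Also $\varsigma'=O(1)$, $\varsigma''=O(1/\mathsf g)$, and
\[
(\mathbf n_3/\varsigma)'=\varsigma^{-3}\bigl(\mathbf n_3'\,\mathbf n_\perp\cdot\mathbf n_\perp-\mathbf n_3\,\mathbf n_\perp\cdot\mathbf n_\perp'\bigr).
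\]
It follows that $\|\Pi'\|\le C\varrho\mathsf g^{-2}$ and $\|\Pi''\|\le C\varrho\mathsf g^{-3}$.

Let $f'=[\Pi',\Pi]f$ with $f(0)=\Pi(0)e_0$. Then $\Pi f=f$ and $f'=(\Id-\Pi)\Pi'f$. Since $\Pi^*(\Id-\Pi)=O(\eta^{3/4})$ and $\int_0^1\|\Pi'\|\le C$, we get
\begin{equation}\label{eigenvector}
\|f\|=1+O(\eta^{3/4}),\qquad|\langle e_1,f\rangle|^2=\mathsf p+O(\eta^{3/4}),\qquad f(0)=e_0+O(\eta^{3/4}).
\end{equation}
Put
\[
Z(s)=\exp\Bigl(-iT\int_0^s\mu\Bigr),\qquad f_1=\frac{-if'}{T(\mu-\mu^c)}.
\]
Then $(i\partial_s-T\mathsf h)\bigl(Z(f+f_1)\bigr)=iZf_1'$. Moreover $\|f_1\|\le C\varrho/(bT\mathsf g^3)$ and $\|f_1'\|\le C\varrho/(bT\mathsf g^4)$. As $bT\varrho^2=\lambda$, both $\sup\|f_1\|$ and $\int_0^1\|f_1'\|$ are $O(1/\lambda)$. Duhamel's formula gives
\[
\|\tilde X-Zf\|\le C\eta^{3/4}+C\lambda^{-1}\sup|Z|.
\]
Since $\|\tilde X\|\le2$ and $\lambda$ is large, this forces $\sup|Z|\le C$. With \eqref{readout}, \eqref{eigenvector} and $\mathsf p(1)=1$, we conclude that
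\begin{equation}\label{FZ}
\bigl|\cF-|Z(1)|^2\bigr|+\bigl|\|X(T)\|^2-|Z(1)|^2\bigr|\le C(\eta^{3/4}+\lambda^{-1}).
\end{equation}

\emph{Damping.} Evaluating \eqref{balance2} on the eigenvector $f$ gives
\[
2\Im\mu\,\langle f,\tilde Gf\rangle=-\langle f,\tilde Df\rangle-T^{-1}\langle f,\tilde G'f\rangle.
\]
Let $\mathcal I$ be the integral in \eqref{law}. By \eqref{slow} and \eqref{eigenvector},
\[
\log|Z(1)|^2=2T\int_0^1\Im\mu=-\eta^{2k}T\bigl(\mathcal I+O(\eta^{3/4})\bigr)+O(\eta^{7/4}).
\]
This and \eqref{FZ} prove \eqref{upper}. If $\Gamma(0)>0$ and $b_1$ is small, then $\mathcal I\ge c$, because $\mathsf p\ge1/2$ on a fixed interval ending at $s=1$. Hence $e^{-y(\mathcal I+O(\eta^{3/4}))}=e^{-y\mathcal I}+O(\eta^{3/4})$ uniformly in $y\ge0$, which proves \eqref{law}. All the bounds used are uniform over compact families of pairs $(v,\phi)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{threshold}]
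Take $M\ge1+1/\alpha$. We have $b/(\eta^2T)=\epsilon$ and $\eta^{2k}T=\epsilon^{(2k-1)\alpha-1}$, and $\mathsf p$ does not depend on $\epsilon$. The limits of $\cF$ follow from Theorem~\ref{chirpthm}. In case (iii), $X(T)\to0$ by \eqref{FZ}, and the last assertion follows from \eqref{approx}.
\end{proof}

\subsection{The hydrogen atom}

Let $H=-\frac12\Delta-|x|^{-1}$ on $L^2(\R^3)$. Then $\Sigma=0$ and $\cT=\{0\}\cup\{-1/(2n^2):n\ge1\}$. The rotations about $\mathbf e$ are symmetries with sign $+$, and the inversion $x\mapsto-x$ is a symmetry with sign $-$.

\begin{prop}\label{hydrogen}
The transition $1s$--$2p$, with magnetic quantum number $0$, satisfies \eqref{NR} and {\rm(TL)} with $k=1$ and $\Gamma(0)>0$. The transition $3d$--$4f$, with magnetic quantum number $2$, satisfies \eqref{NR} and {\rm(TL)} with $k=2$.
\end{prop}

\begin{proof}
In the first case $E_m=(3m-4)/8$, and in the second $E_m=(7m-16)/288$. In both, $E_m\in\cT$ only for $m=0,1$. This gives \eqref{NR} and the values of $k$. Prescribing the magnetic quantum number, and the parity $(-1)^m$ on $\operatorname{Ran}P_m$, selects exactly the two stated vectors in $\cE$. Their radial parts have no nodes, and with suitable phases the integrand of $d$ is nonnegative. So (TL) holds.

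For $1s$--$2p$, $\Gamma(0)$ is $2\pi$ times the spectral density of $ze_1$ at the energy $q^2/2=1/4$. The function $ze_1$ is a multiple of $z^2e^{-|x|/2}$, and its component of angular momentum $2$ has radial part proportional to $r^2e^{-r/2}$. The regular Coulomb wave in this channel is a nonzero multiple of $r^2e^{-iqr}\,{}_1F_1(a;6;2iqr)$, with $a=3+i/q$ \cite[\S36]{LaLi}. Differentiate in $\mu$ the classical identity
\[
\int_0^\infty e^{-\mu r}r^5\,{}_1F_1(a;6;2iqr)\,dr=120\,\mu^{a-6}(\mu-2iq)^{-a},
\]
and set $\mu=\frac12+iq$. Since $6-a=\bar a$ and $2\Re(a\mu)=1$, the radial overlap integral is
\[
120\,\mu^{a-6}\bar\mu^{-a}\Bigl(\frac{\bar a}\mu+\frac a{\bar\mu}\Bigr)=120\,\mu^{a-7}\bar\mu^{-a-1}\ne0.\qedhere
\]
\end{proof}

Thus, for $\alpha>0$, the pulses of \cite{ABS} transfer a hydrogen atom from $1s$ to $2p$ if and only if $\alpha>1$. For $0<\alpha<1$ the electron leaves every bounded region, with probability tending to one.

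\subsection{Robustness with respect to inhomogeneities of the frequency}\label{robust}

Consider the ensemble
\begin{equation}\label{ens}
i\frac{d\psi_\sigma}{dt}=\bigl(\sigma H+u(t)z\bigr)\psi_\sigma,\qquad\psi_\sigma(0)=e_0,\qquad|\sigma-1|\le\beta,
\end{equation}
whose resonance frequencies $\sigma\omega$ fill an interval. Its optimal inversion error is
\[
\Err(\eta,\beta)=\inf\ \max_{|\sigma-1|\le\beta}\bigl(1-|\langle e_1,\psi_\sigma(T)\rangle|^2\bigr),
\]
the infimum being taken over all $(\eta,b,M)$-admissible pairs $(w,T)$.

\begin{teo}\label{ensemble}
Assume \eqref{NR} and {\rm(TL)}, and let $M\ge\max(2k,3)$. For every sufficiently small bandwidth $b>0$ there exist $\beta_0,c,C>0$ such that the following holds for $0<\beta\le\beta_0$.
\begin{enumerate}[(i)]
\item If $k\ge2$, then $\Err(\eta,\beta)=O(\eta^{3/4})$ as $\eta\to0$.
\item If $k=1$ and $\Gamma(0)>0$, then
\[
c\beta\le\liminf_{\eta\to0}\Err(\eta,\beta)\le\limsup_{\eta\to0}\Err(\eta,\beta)\le C\beta\log(1/\beta).
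\]
\end{enumerate}
\end{teo}

By Proposition~\ref{hydrogen}, both cases occur in hydrogen. The lower bound comes from the fact that inverting a band requires a fluence proportional to its width, and part of this fluence must act while the upper level is populated. The first point is a consequence of the Zakharov--Shabat trace formula \cite{ZS}, whose short proof we recall.

\begin{lem}\label{plancherel}
Let $f$ be continuous on a compact interval $I$. Let $(\mathsf a(\nu),\mathsf b(\nu))$ be the final value of the solution of $i\dot{\mathsf a}=\bar fe^{-i\nu t}\mathsf b$, $i\dot{\mathsf b}=fe^{i\nu t}\mathsf a$ on $I$ with initial value $(1,0)$. Then $\int_\R|\mathsf b(\nu)|^2d\nu\le2\pi\int_I|f|^2$.
\end{lem}

\begin{proof}
The Dyson series shows that $\mathsf a$ is entire, bounded in the lower half-plane, and that $\mathsf a(-iy)=1-y^{-1}\int_I|f|^2+o(y^{-1})$ as $y\to+\infty$. Since $\log|\mathsf a|$ is subharmonic,
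\[
-y\log|\mathsf a(-iy)|\ge\frac1\pi\int_\R\frac{y^2}{\nu^2+y^2}\bigl(-\log|\mathsf a(\nu)|\bigr)d\nu.
\]
On the real axis $|\mathsf a|^2+|\mathsf b|^2=1$, so $-\log|\mathsf a|\ge|\mathsf b|^2/2$. Let $y\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ensemble}]
Take $4b\le b_0$ and $\beta_0\le\min(1/2,b/\omega)$. In the time $t'=\sigma t$, equation \eqref{ens} becomes \eqref{single} with the control $\sigma^{-1}u(t'/\sigma)$, whose envelope is
\[
w_\sigma(t')=\sigma^{-1}w(t'/\sigma)\,e^{-i\omega(1/\sigma-1)t'}.
\]
Up to fixed factors, $(w_\sigma,\sigma T)$ is $(\eta,4b,M)$-admissible, so Theorem~\ref{reduction} applies uniformly in $\sigma$. Let $X^\sigma(t)$ be the solution of the reduced equation with $X^\sigma(0)=e_0$, written in the original time. It is continuous in $(t,\sigma)$. In that time the RWA Hamiltonian is
\begin{equation}\label{detuned}
d\begin{pmatrix}0&\bar w(t)e^{-i\nu t}\\ w(t)e^{i\nu t}&0\end{pmatrix},\qquad\nu=\omega(\sigma-1).
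\end{equation}
Let $V_\nu$ be its unitary propagator. By Lemma~\ref{further}(iii) and \eqref{contract},
\begin{equation}\label{window}
\|X^\sigma(t_2)-V_\nu(t_2,t_1)X^\sigma(t_1)\|\le C\cJ([t_1,t_2])+o(1).
\end{equation}
Here and below, $o(1)$ tends to $0$ with $\eta$, uniformly in the pulse, the times and $\sigma$.

\emph{Proof of (i).} Use \eqref{chirp} with $v(s)=\sin\pi s$, $\phi(s)=s^2-s$, sweep $b'=4\omega\beta$ and $T=\eta^{-3}$. As in the proof of Theorem~\ref{chirpthm}, this pulse is admissible if $\beta_0$ and $\eta$ are small. The member $\sigma$ sees a chirped pulse with sweep $b'$, duration $\sigma T$ and shapes
\[
v_\sigma=\sigma^{-1}v,\qquad\phi_\sigma(s)=\sigma^{-1}\Bigl(s^2-s+\frac{1-\sigma}{4\beta}s\Bigr).
\]
These lie in a compact family, independent of $\beta$, which satisfies the hypotheses of Theorem~\ref{chirpthm}. For $k\ge2$, \eqref{upper} gives the error $O(\eta^{3/4})$.

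\emph{Upper bound in (ii).} Keep $\phi$ and $b'$, but take $v\in C_c^\infty(\R,[0,1])$ equal to $1$ on $[0,1]$, and
\[
T=\frac{b'\log(1/\beta)}{\pi d^2\eta^2}.
\]
This pulse is again admissible for small $\eta$. On $[0,T]$, up to a diagonal change of frame, \eqref{detuned} is the Landau--Zener model with coupling $\eta d$ and sweep rate $2b'/T$. Its crossing time lies in $[3T/8,5T/8]$. In the natural time unit $(T/2b')^{1/2}$ the model does not depend on $\eta$ or $\sigma$, and the distance from the crossing to both ends tends to infinity. By the Landau--Zener formula \cite{Zener}, the transition probability tends to $1-\exp(-\pi\eta^2d^2T/b')=1-\beta$, uniformly in $\sigma$. Since $\cJ([0,T])=\eta^2T\le C\beta\log(1/\beta)$, the bound follows from \eqref{window} and \eqref{readout}.

\emph{Lower bound in (ii).} Let $(w,T)$ be any admissible pair. We first estimate the loss. For $k=1$, \eqref{Dion} reads $\Di[w]=2\Re\bigl(\bar w\,(\mathsf k*w)\bigr)\mathsf m$, where $\mathsf k$ is a fixed scalar kernel with $\int\langle\tau\rangle^2|\mathsf k|<\infty$ and $2\Re\int\mathsf k=\Gamma(0)$. Let $\mathsf j$ be a Schwartz function whose Fourier transform is $1$ near $[-4,4]$, and put $\mathsf j_b(t)=b\,\mathsf j(bt)$. Then $w_\sigma=\mathsf j_b*w_\sigma+O(\eta^{M+2})$, and so
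\[
\mathsf k*w_\sigma=\Bigl(\int\mathsf k\Bigr)w_\sigma+\mathsf k_b*w_\sigma+O(\eta^{M+2}),\qquad\mathsf k_b=\mathsf k*\mathsf j_b-\Bigl(\int\mathsf k\Bigr)\mathsf j_b.
\]
The kernel $\mathsf k_b$ has a finite first moment, and $\|\mathsf k_b\|_{L^1}\le b\|\mathsf j'\|_{L^1}\int|\tau||\mathsf k|$. Let $I=[t_1,t_2]\subset[0,T]$ satisfy $\cJ(I)\le1$. We integrate \eqref{balance} over $I$, use Lemma~\ref{further}(iii), and apply \eqref{contract} on $[0,t_1]$ and $[t_2,T]$. Since $\sigma^{-1}\ge1/2$, this gives
\begin{equation}\label{loss}
\|X^\sigma(T)\|^2\le1-\frac{\Gamma(0)}2\int_I|w|^2|X_1^\sigma|^2dt+C_0b\,\cJ(I)+o(1),
\end{equation}
with $C_0$ independent of $b$. We require $C_0b\le\Gamma(0)/64$.

Let
\[
\mathsf q(t)=\Bigl(\frac1{2\beta}\int_{1-\beta}^{1+\beta}|X_1^\sigma(t)|^2d\sigma\Bigr)^{1/2}.
\]
This function is continuous and $\mathsf q(0)=0$. By \eqref{readout}, the mean fidelity of the ensemble is $\mathsf q(T)^2+o(1)$. If $\mathsf q(T)<3/4$ there is nothing to prove. Otherwise let $t_1$ be the last time at which $\mathsf q=1/4$. By \eqref{window}, Minkowski's inequality and Lemma~\ref{plancherel} with $f=dw$,
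\[
\frac34\le\mathsf q(T)\le\frac14+C\Bigl(\frac{\cJ([t_1,T])}\beta\Bigr)^{1/2}+C\cJ([t_1,T])+o(1).
\]
Hence $\cJ([t_1,T])\ge c_1\beta$ for small $\eta$, with $c_1\in(0,1]$ independent of $\beta$ and of the pulse. Choose $t_2$ with $\cJ([t_1,t_2])=c_1\beta$. On this interval $\mathsf q\ge1/4$, and averaging \eqref{loss} over $\sigma$ gives
\[
\mathsf q(T)^2\le1-\Bigl(\frac{\Gamma(0)}{32}-C_0b\Bigr)c_1\beta+o(1)\le1-\frac{\Gamma(0)c_1}{64}\beta+o(1).
\]
The lower bound therefore holds for the mean error, and hence for the worst-case error.
\end{proof}

\end{document}
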